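\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\flqsr}{\ensuremath{4LQS^R}}
\newcommand{\dlss}{\ensuremath{\mathcal{DL}\langle 4LQS^R\rangle(\D)}}
\newcommand{\dl}{\ensuremath{\mathcal{DL}_{\D}^{4}}}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}

\title{A short reduction of a description logic with datatypes
to a fragment of set theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cantone, Longo, Nicolosi-Asmundo,
and Santamaria that reduces consistency in the description logic \dlss\ to
satisfiability in the set-theoretic fragment \flqsr. Data values are kept
out of the set-theoretic universe, and quantifiers over them are expanded
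over a finite sample. No auxiliary axioms are needed, and correctness comes
down to one application of the pigeonhole principle.

The construction is valid for every datatype map, which it consults through
finitely many cardinality tests. It is computable when these tests are
decidable, and we show that otherwise no computable reduction exists. If the
meaning of the datatypes is left open instead of being fixed, we obtain a
computable reduction with no assumption.
\end{abstract}

\section{Introduction}

Computable Set Theory looks for fragments of set theory in which
satisfiability can be decided. One of them is the four-sorted language
\flqsr\ of Cantone and Nicolosi-Asmundo \cite{CN13}. In \cite{CLNS15},
Cantone, Longo, Nicolosi-Asmundo, and Santamaria applied it to knowledge
representation. They defined the description logic \dlss\ (\dl\ for short),
which has datatypes, role complements, number restrictions, and unrestricted
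role chains. Their main theorem associates with each knowledge base a
\flqsr-formula that is satisfiable exactly when the knowledge base is
consistent.

The proof in \cite{CLNS15} places individuals and data values in a common
universe. It flattens the knowledge base, translates the result by a map
with more than forty clauses, and adds twelve groups of axioms which serve
to recover an interpretation from a set-theoretic model. The most economical
later version known to us is that of \cite{CNS16}, a variant of which
underlies the reasoner of \cite{CNS18}. It quantifies only over variables of
sort~$0$, but it retains the flattening and the twelve groups of axioms.

In this paper the universe consists of the individuals alone, and a concrete
role is represented by one set of individuals for each data value. Terms are
then translated by plain recursion, with no flattening and no axioms. The
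proof rests on one observation: every statement that quantifies over data
values says that \emph{each individual has at most $n$ values with a certain
property}. An individual can therefore exhibit these properties on only
boundedly many values. In a large enough sample it has a spare value of each
plentiful kind, and the values outside the sample can imitate the spare
ones.

The proof also settles what has to be known about the datatypes. We use
finitely many tests of the form ``does this datatype term have at most $n$
values?''. Their decidability is necessary as well as sufficient for a
computable reduction, so the theorem is obtained for all the datatype maps
for which it holds. The translation of \cite{CLNS15} uses only the names of
datatypes, facets, and constants. For this reason we also treat the reading
in which their meaning is left open; there no tests are needed.

Several ingredients are known. Writing terms as first-order formulae is
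standard \cite{Bor96}, and so is the restriction of a universal sentence to
the named elements \cite{Ram30}, which is exploited by the tableau procedures
of \cite{CNS16,CNS18}. Cardinality tests as an interface to datatypes, and
the use of a spare value in a large data range, are found in the work of
Motik and Horrocks \cite{MH08}. Voigt and Weidenbach \cite{VW15} replace
quantifiers over a fixed domain by representatives of a finite partition.
What we add is the uniform treatment of statements as bounds, and the short
proof that results from it.

Section~\ref{sec:prelim} recalls the notions that we need.
Section~\ref{sec:logic} defines \dl, proves the theorem, and discusses
computability and complexity. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The set-theoretic fragment \flqsr}

A small part of the language will suffice. We use variables $x,y,z,\ldots$
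of sort $0$, variables $X^1$ of sort $1$, variables $X^3$ of sort $3$, and
the atoms
\[
x=y,\qquad x\in X^1,\qquad \langle x,y\rangle\in X^3 .
\]
An interpretation $\M=(D,M)$ has a nonempty universe $D$. It assigns to $x$
an element of $D$, to $X^1$ a subset of $D$, and to $X^3$ a subset of
$\mathit{pow}(\mathit{pow}(D))$. Pairs are Kuratowski pairs, so that any
binary relation on $D$ is a possible value of $X^3$.

Call a formula \emph{universal} if it has the form
$(\forall z_1)\ldots(\forall z_n)\varphi_0$, with $n\geq 0$ and $\varphi_0$
a propositional combination of the above atoms. Every propositional
combination of universal formulae belongs to \flqsr, since the restrictions
defining that fragment concern only quantifiers of higher sorts
\cite{CN13,CLNS15}. We write $\true$ for $x=x$ and $\false$ for its negation.

\subsection{Datatype maps}

A \emph{datatype map} $\D$ \cite{MH08,CLNS15} has a finite set $N_D$ of
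datatypes, interpreted as nonempty, pairwise disjoint sets $d^\D$. Each
datatype $d$ has constants $e$ and facets $f$, interpreted as elements
$e^\D\in d^\D$ and subsets $f^\D\subseteq d^\D$. A \emph{facet expression}
for $d$ is a Boolean combination of its facets and of $\top_d,\bot_d$,
evaluated inside $d^\D$. A \emph{data range} is a datatype, a finite set of
constants, a facet expression, or the complement of one of these.

Put $\Delta=\bigcup_{d\in N_D}d^\D$. A \emph{data domain} is a nonempty set
$\Delta_\D\supseteq\Delta$; complements of data ranges are taken in
it.\footnote{If $N_D=\emptyset$, let $\Delta$ consist of a single value.
Up to renaming, every data domain then contains $\Delta$.}

\section{The logic \dlss\ and its reduction}\label{sec:logic}

Let $a,b$ be individual names, $A$ a concept name, $S$ an abstract role name,
$T$ a concrete role name, $e$ a constant, and $dr$ a data range. Datatype
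terms $t$, concepts $C$, abstract roles $R$, and concrete roles $P$ are
generated by
\begin{align*}
t &::= dr \mid \{e\} \mid \neg t \mid t\sqcap t \mid t\sqcup t,\\
C &::= A \mid \top \mid \bot \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid
 \{a\} \mid \exists R.\Self \mid \exists R.\{a\} \mid \exists P.\{e\},\\
R &::= S \mid U \mid R^- \mid \neg R \mid R\sqcap R \mid R\sqcup R \mid
 R_{C|} \mid R_{|C} \mid R_{C|C} \mid id(C),\\
P &::= T \mid \neg P \mid P_{C|} \mid P_{|t} \mid P_{C|t}.
\end{align*}
Below, $Q$ and $E$ stand either for an abstract role and a concept (the
\emph{abstract} case) or for a concrete role and a datatype term (the
\emph{concrete} case). A \emph{\dl-knowledge base} is a finite set of
statements of the following forms.
\begin{itemize}
\item[-] RBox: $Q_1\sqsubseteq Q_2$, $Q_1\equiv Q_2$, $\mathsf{Fun}(Q)$,
 $R_1\ldots R_n\sqsubseteq R$, $\mathsf{Sym}(R)$, $\mathsf{Asym}(R)$,
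 $\mathsf{Ref}(R)$, $\mathsf{Irref}(R)$, $\mathsf{Tra}(R)$,
 $\mathsf{Dis}(R_1,R_2)$.
\item[-] TBox: $E_1\sqsubseteq E_2$, $E_1\equiv E_2$,
 $C\sqsubseteq\forall Q.E$, $\exists Q.E\sqsubseteq C$,
 $C\sqsubseteq{\leq_n}Q.E$, ${\geq_n}Q.E\sqsubseteq C$.
\item[-] ABox: $a:C$, $e:t$, $(a,b):R$, $(a,e):P$, $a=b$, $a\neq b$.
\end{itemize}
Negative role assertions are covered, since $\neg R$ and $\neg P$ are roles.

An \emph{interpretation} $\I$ consists of a data domain $\Delta_\D$, a
nonempty set $\Delta^\I$ disjoint from it, and values $a^\I\in\Delta^\I$,
$A^\I\subseteq\Delta^\I$, $S^\I\subseteq\Delta^\I\times\Delta^\I$,
$T^\I\subseteq\Delta^\I\times\Delta_\D$. The semantics is the usual one.
The operators $\neg,\sqcap,\sqcup$ are the Boolean operations on subsets of
the appropriate domain or product of domains. $U$ is the universal relation
on $\Delta^\I$, $R^-$ is the converse of $R$, and $id(C)$ is the identity on
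$C$. Subscripts restrict the domain and the range of a role. The concepts
$\exists R.\Self$, $\exists R.\{a\}$, and $\exists P.\{e\}$ collect the
individuals related to themselves, to $a^\I$, and to $e^\D$, respectively.
In statements, $\sqsubseteq$ is inclusion, a chain denotes a composition,
and $\forall,\exists,\leq_n,\geq_n$ require that all, some, at most $n$, or
at least $n$ of the $Q$-successors of an individual lie in $E$. The
remaining RBox statements say that a role is functional, symmetric,
asymmetric, reflexive, irreflexive, or transitive, or that two roles are
disjoint. A knowledge base is \emph{consistent} if some interpretation
satisfies all its statements.

Whether a value $v\in\Delta_\D$ lies in the extension $t^\D$ of $t$ does not
depend on the rest of $\Delta_\D$. A \emph{cardinality test} asks, for a
datatype term $t$ and a number $n$, whether $|t^\D\cap\Delta|\leq n$.

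\begin{theorem}\label{thm}
Let $\D$ be any datatype map and $\K$ any \dl-knowledge base. From $\K$ and
finitely many cardinality tests on $\D$ one can construct a \flqsr-formula
$\varphi_\K$ whose satisfiability is equivalent to the consistency of $\K$.
\end{theorem}

\begin{proof}
\emph{Terms.} Take variables $x_a$, $X^1_A$, $X^3_S$ for the names, and a
variable $X^1_{T,v}$ for each concrete role name $T$ and data value $v$. An
interpretation $\I$ determines $\M=(\Delta^\I,M)$ by
\[
Mx_a=a^\I,\quad MX^1_A=A^\I,\quad MX^3_S=S^\I,\quad
MX^1_{T,v}=\{u:\langle u,v\rangle\in T^\I\}.
\]
Conversely, given a data domain, these equations read off an interpretation
$\I$ from any $\M$, once we discard the non-pairs in $MX^3_S$ and rename the
universe apart from the data domain.

Let $t(v)$ be $\true$ if $v\in t^\D$, and $\false$ otherwise. Let $\top(x)$
and $U(x,y)$ be $\true$, let $\bot(x)$ be $\false$, and put
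\[
\begin{array}{r@{\;:=\;}l@{\qquad}r@{\;:=\;}l}
A(x) & x\in X^1_A, & S(x,y) & \langle x,y\rangle\in X^3_S,\\
\{a\}(x) & x=x_a, & T(x,v) & x\in X^1_{T,v},\\
(\exists R.\Self)(x) & R(x,x), & R^-(x,y) & R(y,x),\\
(\exists R.\{a\})(x) & R(x,x_a), & id(C)(x,y) & C(x)\wedge x=y,\\
(\exists P.\{e\})(x) & P(x,e^\D), & Q_{C|E}(x,w) &
 Q(x,w)\wedge C(x)\wedge E(w).
\end{array}
\]
Here $w$ is a variable in the abstract case and a value in the concrete
case. A one-sided restriction omits the missing conjunct, and
$\neg,\sqcap,\sqcup$ become $\neg,\wedge,\vee$. Each clause restates the
meaning of its constructor. So, by induction, these quantifier-free formulae
express in $\M$ membership in the corresponding terms in $\I$.

\smallskip\noindent
\emph{Statements.} Read $\equiv$ as two inclusions, and regard the following
as abbreviations:
\[
\begin{array}{r@{\ \text{ for }\ }l@{\qquad}r@{\ \text{ for }\ }l}
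\mathsf{Sym}(R) & R^-\sqsubseteq R, &
\mathsf{Asym}(R) & R^-\sqsubseteq\neg R,\\
\mathsf{Ref}(R) & id(\top)\sqsubseteq R, &
\mathsf{Irref}(R) & id(\top)\sqsubseteq\neg R,\\
\mathsf{Tra}(R) & RR\sqsubseteq R, &
\mathsf{Dis}(R_1,R_2) & R_1\sqsubseteq\neg R_2,\\
C\sqsubseteq\forall Q.E & C\sqsubseteq{\leq_0}Q.\neg E, &
\exists Q.E\sqsubseteq C & {\geq_1}Q.E\sqsubseteq C.
\end{array}
\]
Likewise ${\geq_0}Q.E\sqsubseteq C$ means $\top\sqsubseteq C$. The ABox
statements translate to $C(x_a)$, $t(e^\D)$, $R(x_a,x_b)$, $P(x_a,e^\D)$,
$x_a=x_b$, and $x_a\neq x_b$. A chain axiom translates to
\[
(\forall z_0)\ldots(\forall z_n)
\bigl(R_1(z_0,z_1)\wedge\dots\wedge R_n(z_{n-1},z_n)\rightarrow
R(z_0,z_n)\bigr).
\]
Every other statement is a \emph{bound}: it says that, for each individual
$x$, at most $n$ objects $w$ satisfy $\theta(x,w)$, with $n$ and $\theta$ as
follows.
\[
\begin{array}{l@{\qquad}c@{\qquad}l}
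\text{statement} & n & \theta(x,w)\\ \hline
E_1\sqsubseteq E_2 & 0 & E_1(w)\wedge\neg E_2(w)\\
Q_1\sqsubseteq Q_2 & 0 & Q_1(x,w)\wedge\neg Q_2(x,w)\\
\mathsf{Fun}(Q) & 1 & Q(x,w)\\
C\sqsubseteq{\leq_n}Q.E & n & C(x)\wedge Q(x,w)\wedge E(w)\\
{\geq_{n+1}}Q.E\sqsubseteq C & n & \neg C(x)\wedge Q(x,w)\wedge E(w)
\end{array}
\]
(The first row uses $\Delta^\I\neq\emptyset$.) An abstract bound translates to
\[
(\forall z)(\forall z_0)\ldots(\forall z_n)\,
\neg\Bigl(\bigwedge_{i=0}^n\theta(z,z_i)\wedge
\bigwedge_{i<j}z_i\neq z_j\Bigr).
\]
Relative to a set $W$ of values, a concrete bound translates to all the
formulae
\begin{equation}\label{eq:bound}
(\forall z)\,\neg\bigl(\theta(z,v_0)\wedge\dots\wedge\theta(z,v_n)\bigr),
\qquad v_0,\ldots,v_n\in W \text{ distinct}.
\end{equation}
Let $\Gamma(W)$ be the set of universal formulae obtained in this way from
$\K$. It grows with $W$ and is finite when $W$ is. By construction,
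\begin{equation}\label{eq:key}
\K \text{ has a model with data domain } \Delta_\D
\iff \Gamma(\Delta_\D) \text{ is satisfiable}.
\end{equation}

\smallskip\noindent
\emph{The formula.} Let $(n_1,\theta_1),\ldots,(n_k,\theta_k)$ be the
concrete bounds of $\K$, and put $N=1+n_1+\dots+n_k$. List the datatype
terms of $\K$, including $\{e\}$ for each constant $e$ of $\K$. Partition
$\Delta$ into finitely many \emph{cells}, two values sharing a cell when
they belong to the same listed terms. Form the \emph{sample} $V$ by taking
$\min(N,|c|)$ values from each cell $c$. It contains $e^\D$ for each constant
$e$ of $\K$, because $\{e^\D\}$ is a cell. We define
\[
\varphi_\K:=\bigwedge\Gamma(V).
\]
Each cell is described by a Boolean combination of the listed terms, so the
numbers $\min(N,|c|)$ are found by cardinality tests. Nothing more is needed
to write $\varphi_\K$: values occur in it only as indices, and the cell of
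$v$ determines each $t(v)$ and whether $v=e^\D$.

\smallskip\noindent
\emph{Correctness.} If $\K$ has a model with data domain $\Delta_\D$, then
$\varphi_\K$ is satisfiable by \eqref{eq:key}, since
$\Gamma(V)\subseteq\Gamma(\Delta_\D)$.

Conversely, let $\M=(D,M)$ satisfy $\Gamma(V)$. Call $v\in V$ \emph{spare}
for $u\in D$ if $\theta_1(z,v),\ldots,\theta_k(z,v)$ are all false at $z=u$.
By \eqref{eq:bound}, at most $n_1+\dots+n_k<N$ values of $V$ are not spare
for $u$. The cell of any $w\in\Delta\setminus V$ has $N$ values in $V$, so
one of them, say $s(u,w)$, is spare for $u$. Change $M$ by putting
\[
MX^1_{T,w}:=\{u\in D: u\in MX^1_{T,s(u,w)}\},
\qquad\text{for all $T$ and all } w\in\Delta\setminus V.
\]
These variables occur neither in $\Gamma(V)$ nor in the formulae $C(z)$ for
concepts $C$ of $\K$, so $\Gamma(V)$ remains true. Now $\theta_i(z,w)$
depends on $w$ only through the truth values $t(w)$ and the atoms
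$z\in X^1_{T,w}$. At $z=u$, all of these agree with their counterparts for
$s(u,w)$. Hence $\theta_i(z,w)$ is false at every $u$, for all $i$ and all
$w\in\Delta\setminus V$. Thus every formula \eqref{eq:bound} with some
$v_j\in\Delta\setminus V$ is true as well. So $\Gamma(\Delta)$ is
satisfiable, and $\K$ is consistent by \eqref{eq:key}.\qed
\end{proof}

The same proof covers the logic $\mathcal{DL}^{4,\times}_\D$ of
\cite{CNS16}. Unions and intersections of concrete roles become $\vee$ and
$\wedge$, the product $C_1\times C_2$ is $U_{C_1|C_2}$, and
$\mathsf{Dis}(P_1,P_2)$ is $P_1\sqsubseteq\neg P_2$.

Separating individuals from values also avoids two difficulties with the
formula printed in the arXiv version of \cite{CLNS15}. First, its quantifiers
range over the common universe. The consistent knowledge base
$\{\mathsf{Ref}(S)\}$ therefore receives an unsatisfiable formula, which
requires $S$ both to be reflexive on data values and to relate individuals
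only. Second, it does not depend on the interpretation of the datatypes. So
$\{d\equiv\{e\}\}$, with $e$ a constant of $d$, receives a satisfiable
formula even when $d^\D$ has two elements. The first two remarks below
examine the dependence on $\D$.

\begin{remark}[The tests are necessary]\label{rem:tests}
Fix $\D$. An algorithm that maps each $\K$ to a \flqsr-formula, satisfiable
exactly when $\K$ is consistent, exists if and only if the cardinality tests
on $\D$ are decidable. Theorem~\ref{thm} gives one direction. For the other,
consider
\[
\{\ \top\sqsubseteq\forall(\neg T).\neg t,\quad
   \top\sqsubseteq{\leq_n}T.t\ \}.
\]
The first statement makes every value of $t$ a $T$-successor of every
individual, so consistency implies $|t^\D\cap\Delta|\leq n$. Conversely, if
this inequality holds, we get a model by taking $\Delta_\D=\Delta$ and
$T^\I=\Delta^\I\times\Delta$. Since satisfiability of \flqsr-formulae is
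decidable \cite{CN13}, the algorithm would decide the tests.
\end{remark}

\begin{remark}[Datatypes with open meaning]\label{rem:open}
Suppose that only the names of the datatypes and of their facets and
constants are fixed, and that $\K$ counts as consistent if it is so for some
datatype map with these names. Then a formula as in Theorem~\ref{thm} can be
computed from $\K$ alone.

Indeed, let $\K$ be consistent for $\D$. Let $W\subseteq\Delta$ consist of
the values of the $m$ constants of $\K$ and one value from each datatype.
Intersect all datatypes and facets with $W$, and reinterpret the constants
not in $\K$ inside the smaller datatypes. This changes no $t(v)$ with $t$ in
$\K$ and $v\in W$. As $\Gamma(W)\subseteq\Gamma(\Delta)$ is satisfiable,
\eqref{eq:key} shows that $\K$ is consistent for the new map, which has at
most $m+|N_D|$ values. Up to isomorphism, and as far as the symbols of $\K$
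are concerned, such maps form a finite, computable list. The disjunction of
their formulae $\varphi_\K$ is the required formula.
\end{remark}

\begin{remark}[Complexity]\label{rem:np}
Deciding consistency does not require the decision procedure for \flqsr.
Universal formulae stay true when a model is restricted to the elements
$Mx_a$, for $a$ in $\K$, and one arbitrary element. Given $V$, we can
therefore guess a model of $\Gamma(V)$ of this size. We check it by
evaluating terms bottom-up, chains by composing relations, and bounds by
counting, in time polynomial in $|\K|+|V|$. So consistency is decidable
whenever the cardinality tests are. It is \textbf{NP}-hard already for one
assertion $a:C$, with $C$ a Boolean combination of concept names.

In the setting of Remark~\ref{rem:open} we can guess the small datatype map
too, and use all of it in place of $V$. The problem is then
\textbf{NP}-complete, without the constant bound on chain lengths and number
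restrictions assumed in \cite{CLNS15}.

For a fixed $\D$, the problem is in \textbf{NP} on any class of knowledge
bases for which the cells and the sample can be listed in polynomial time.
Some such hypothesis is needed unless $\mathbf{NP}=\mathbf{coNP}$. Let
$d^\D=\mathbb{N}$, and let the facet $f_i$ contain the numbers whose $i$-th
bit is~$1$. For a facet expression $\psi$, the knowledge base
$\{\psi\sqsubseteq\bot_d\}$ is consistent exactly when $\psi$ is
propositionally unsatisfiable.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

We have reduced the consistency of \dl-knowledge bases to the satisfiability
of conjunctions of universal \flqsr-formulae, by viewing the statements about
data values as bounds and instantiating them over a finite sample. For a
fixed datatype map the reduction is computable when cardinality tests are
decidable, a condition that no computable reduction can avoid. For datatypes
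with open meaning no condition is needed.

The choice of a spare value is made separately for each individual. This is
possible because no statement of \dl\ links two individuals through a
quantified data value. The SWRL rules discussed in \cite{CLNS15} can create
such links. They lie outside the theorem proved here, and it would be
interesting to determine the smallest samples that accommodate them.

\end{document}
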